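# Beating the Truth: How Many Parameters Does It Take to Fake Stochastic Dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with stochastic dominance rejects a model when another model has a better loss distribution at every threshold. On a finite data set, this can happen even to a model that dominates all others in the population. We determine how many parameters this takes in linear regression with $n$ samples and Gaussian features.

For first-order dominance the critical dimension depends on the noise, and we find it up to constant factors. It is $(n\log n)^{1/3}$ for Gaussian noise, $(n\log^2 n)^{1/3}$ for Laplace noise and $n^{3/5}$ for Cauchy noise. If dominance is enforced only on a fixed interval, it is $n^{1/3}$ in every case, and beyond it the spurious margin has order $d/n$. For second-order dominance, a reduction to convex hulls of random walks gives an exact distribution-free probability, with a transition at $\frac12\log n$ parameters.

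## 1 Introduction

A fitted model is expected to have a smaller average training loss than the true model, and one free parameter is enough for that. Improving the loss on every individual sample is much harder: in linear regression with symmetric noise it takes about $n/2$ parameters (Wendel, 1962). Stochastic dominance lies between these two demands.

- *Second-order dominance* asks that the sum of the $j$ largest losses improve, for every $j$.
- *First-order dominance* asks that the $j$-th largest loss itself improve, for every $j$. The fitted model then wins under every increasing transformation of the loss.

Either can look like strong evidence of real improvement, since it consists of $n$ simultaneous inequalities.

### 1.1 Stochastic dominance on a finite sample

Cen et al. (2024) turn stochastic dominance into a learning criterion. They observe that a model dominating all others need not exist. They therefore accept a model if no competitor dominates it by a margin $\epsilon$ on an interval $[a,b]$, as measured by a functional $\Omega_k$.

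Their convergence analysis draws fresh samples at every step. We study the criterion on one fixed data set, in the most favorable case, where a model dominating all others does exist.

**Challenges.** Two features of the problem put it outside standard generalization theory.

- Dominance concerns the *sign* of a difference of distribution functions. Near the true model, uniform convergence makes this difference small but says nothing about its sign.
- At first order the constraints are nonconvex. They involve every order statistic, and samples are free to exchange ranks.

The question is thus:

<p align="center"><i>How many parameters are needed to dominate, in sample, the model that dominates everything?</i></p>

### 1.2 Our contribution

The table gives the critical dimension. The first-order entries hold up to constant factors, with matching upper and lower bounds.

| Noise | First order, all thresholds | First order, on $[a,b]$ | Second order, all thresholds |
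|---|---|---|---|
| Gaussian | $(n\log n)^{1/3}$ | $n^{1/3}$ | $\frac12\log n$ |
| Laplace, logistic | $(n\log^2n)^{1/3}$ | $n^{1/3}$ | $\frac12\log n$ |
| Student $t_\nu$ | $n^{(\nu+2)/(3\nu+2)}$ | $n^{1/3}$ | $\frac12\log n$ |

- Our main result, Theorem 1, gives the first-order threshold for a general class of noise laws.
- Theorem 2 shows that the spurious first-order margin on $[a,b]$ is exactly zero below order $n^{1/3}$ parameters, and of order $d/n$ above.
- Theorem 3 shows that second-order dominance is far easier to fake. On a fixed interval, any dimension tending to infinity suffices.

Section 2 sets up the problem and Section 3 states the results. The proofs are in the appendices.

**Notation.** We write $x_+=\max(x,0)$ and $L=\log n$, and $x_{(j)}$ is the $j$-th smallest entry of $x$. Positive constants $c,C$ may change between occurrences. They depend only on the noise law, the interval $[a,b]$ and, where it appears, an exponent $\gamma$. An event is *negligible* if its probability decays faster than every power of $n$.

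### 1.3 Related works

**False dominance.** Optimization under dominance constraints was introduced by Dentcheva and Ruszczyński (2003). Sampling error in efficiency tests is treated, for a fixed number of assets, by Post (2003) and Scaillet and Topaloglou (2010). Closest in aim is Arvanitis (2025), who bounds the probability of false dominance for regularized portfolios from above, using Wasserstein concentration. We know of no earlier determination of the dimension at which a true regression model becomes dominated in sample.

**Random convex hulls.** Kabluchko, Vysotsky and Zaporozhets (2017) computed the probability that the convex hull of a symmetric random walk avoids the origin. The formula in Theorem 3(i) and its transition are theirs; only the reduction is ours.

**Residuals and projections.** Portnoy (1986) and Mammen (1996) study the residual empirical process of M-estimators in growing dimension. Projection pursuit asks which empirical distributions a Gaussian matrix can produce (Bickel, Kur and Nadler, 2018; Montanari and Zhou, 2024; Huang, Sellke and Sun, 2026). That work concerns limiting distributions, whereas we need an exact inequality for every order statistic.

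**Techniques.** Repairing violated constraints in rounds, with fresh coordinates in each round, is an idea of Kim and Roche (1998) for the binary perceptron. We also use a one-sided form of a standard double-integral formula for the quadratic transport cost (see Bobkov and Ledoux, 2019). The balance behind the exponent $1/3$ resembles the cube-root asymptotics of Kim and Pollard (1990).

## 2 Spurious Stochastic Dominance

**The model.** We observe $n$ independent pairs
$$y_i=\langle z_i,\theta^\star\rangle+\xi_i,\qquad z_i\sim\mathcal N(0,I_d),\qquad 1\le d\le n,$$
where $\xi_i$ is symmetric and independent of $z_i$. Any nonsingular feature covariance reduces to this case by reparameterization. Let $A_i=|\xi_i|$ have density $f$ and tail function $\bar F$, and set $\kappa=\log(3+1/f)$.

**Assumption 1.** The density $f$ is positive and $C^1$ on $[0,\infty)$, with $f'<0$ on $(0,\infty)$. For some $H$ and all $t\ge0$,
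$$|f'(t)|\le H\kappa(t)f(t),\qquad \bar F(t)\le H(1+t)f(t).$$

Every law in the table satisfies this assumption.

**Dominance.** Following Cen et al., the outcome of a model is its negated loss, $X_\theta=-|y-\langle z,\theta\rangle|$. Put
$$F^1_\theta(\eta)=\mathbb P(X_\theta\le\eta),\qquad F^2_\theta(\eta)=\mathbb E(\eta-X_\theta)_+ .$$
A model dominates another at order $k$ if its $F^k$ is nowhere larger. We will repeatedly use the fact that, for symmetric unimodal $\zeta$,
$$\mathbb P(|\zeta-s|>t)\ \text{ is nondecreasing in }|s|. \tag{1}$$
In particular, $\theta^\star$ dominates every model at both orders.

**Empirical dominance.** Hats denote empirical versions. The event of spurious dominance is
$$\mathcal D_k=\big\{\exists\,\theta\in\mathbb R^d:\ \widehat F^k_\theta\le\widehat F^k_{\theta^\star}\text{ on }\mathbb R,\ \ \widehat F^k_\theta\ne\widehat F^k_{\theta^\star}\big\}.$$
The event $\mathcal D_1$ is the same for the squared loss, or any other strictly increasing function of the absolute residual.

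For a fixed interval with $a<b<0$, define the *spurious margin*
$$\Gamma_k=-\inf_\theta\widehat\Omega_k(X_\theta,X_{\theta^\star})\ge0,\qquad \widehat\Omega_k(X_\theta,X_{\theta^\star})=\max_{\eta\in[a,b]}\big[\widehat F^k_\theta(\eta)-\widehat F^k_{\theta^\star}(\eta)\big].$$
The true model passes the empirical form of the $\epsilon$-optimality criterion of Cen et al. exactly when $\Gamma_k\le\epsilon$.

## 3 Theoretical Analysis

### 3.1 First-order dominance

Let $\Lambda_n$ be the largest solution of $tf(t)^3=n^{-2}$, and set
$$m_n=(n\Lambda_n^2)^{1/3}.$$

**Theorem 1.** *Under Assumption 1, for all large $n$,*
$$\mathbb P(\mathcal D_1)\le e^{-cm_n}\quad\text{if }d\le cm_n,\qquad\qquad \mathbb P(\mathcal D_1)\ge1-\frac{Cm_n}{d}\quad\text{for all }d\le n.$$

**Theorem 2.** *Under Assumption 1, fix $\gamma>0$. For all large $n$:*

*(i) If $d\le cn^{1/3}$, then $\Gamma_1=0$ with probability at least $1-e^{-cn^{1/3}}$.*

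*(ii) If $n^{1/3}\le d\le n^{1-\gamma}$ and $n^{1/3}/d\le\beta\le1$, then with probability at least $1-C\beta$,*
$$c\beta\,d/n\le\Gamma_1\le Cd/n .$$

We comment on these statements.

- For Gaussian, Laplace and Student noise, $\Lambda_n$ has order $\sqrt{\log n}$, $\log n$ and $n^{2/(3\nu+2)}$ respectively, which gives the table. Every exponent in $(1/3,1)$ occurs for some $\nu$.
- Heavy tails make first-order dominance *harder* to fake. Restricting to $[a,b]$ removes this protection.
- Below the threshold, the true model passes the first-order criterion with zero tolerance. Well above it, the tolerance it needs has order $d/n$.

The following heuristic explains the formula. A perturbation of length $r$ lets residuals within distance about $r$ exchange ranks. On $[0,\Lambda]$ this leaves about $\Lambda/r$ effective constraints, each costing about one parameter. The perturbation also worsens the population loss by about $r^2$, and hiding that costs $nr^2$ parameters. The two costs balance at $(n\Lambda^2)^{1/3}$, where $\Lambda$ is the point at which cells of width $r$ stop being occupied.

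### 3.2 Second-order dominance

**Theorem 3.** *(i) Let $B_n$ be a sum of independent Bernoulli variables with means $\frac12,\frac14,\dots,\frac1{2n}$. Then*
$$\mathbb P(\mathcal D_2)=2\,\mathbb P\big(B_n\in\{d-1,d-3,\dots\}\big).$$
*This holds for every continuous symmetric noise law and every feature law that gives no mass to affine hyperplanes. For fixed $\epsilon>0$, the probability tends to $0$ if $d\le(\frac12-\epsilon)\log n$, and to $1$ if $d\ge(\frac12+\epsilon)\log n$.*

*(ii) With Gaussian features and Assumption 1, $\mathbb P(\Gamma_2>0)\ge1-2e^{-cd}$.*

## 4 Conclusion

When $\log n\ll d\ll n^{1/3}$, the true regression model is with high probability dominated in sample at second order, but not at first order. The first-order threshold is determined by the noise through $m_n$.

Our bounds locate that threshold up to constants. We have not shown that the transition is sharp at a particular multiple of $m_n$, and our construction relies on Gaussian features.

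## A Proof of Theorems 1 and 2

Translate so that $\theta^\star=0$. In Appendices A–C, $n$ is large. Write
$$R_i(\theta)=|\xi_i-\langle z_i,\theta\rangle|,\qquad \Delta_\theta(t)=\widehat F^1_\theta(-t)-\widehat F^1_0(-t)=\frac{\#\{R_i(\theta)\ge t\}-\#\{A_i\ge t\}}{n}.$$

Assumption 1 has two consequences.

**(F1)** Integrating $f/\bar F\ge1/(H(1+t))$ gives $\bar F(t)\le(1+t)^{-1/H}$. Since $f(t)\le2\bar F(t/2)/t$, we get $f(t)\le C(1+t)^{-1-1/H}$. Hence $\mathbb E\kappa(A_1)^2<\infty$. Also $\Lambda_n$ exists, tends to infinity, and is at most $n^{1-c}$.

**(F2)** We have $0\le\kappa'\le H\kappa$. So if $f(t_1)\ge1/n$, then $\kappa\le CL$ on $[0,t_1+1]$, and $\log f$ is $CL$-Lipschitz there.

The theorems follow from two propositions.

**Proposition 1.** *Let $I$ be $[0,\Lambda_n]$ or $[|b|,|a|]$, and let $m=(n|I|^2)^{1/3}$. If $d\le cm$, then with probability at least $1-e^{-cm}$, every $\theta\ne0$ has $\Delta_\theta(t)>0$ for some $t\in I$.*

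**Proposition 2.** *Let $n^{-1/3}\le r\le n^{-\gamma}$ and $T\in[3,\infty]$. Define $\Lambda$ by $nrf(\Lambda)=1$, and set*
$$m=nr^2+\min(T,\Lambda)/r.$$
*With probability at least $1-Cm/d$, there are a model $\theta$ and a permutation $\pi$ such that*
$$R_{\pi(i)}(\theta)\le A_i-\tfrac14r^2\,\mathbf 1\{A_i>r\}\qquad\text{whenever }A_i\le T-2 .$$

**Theorem 1.** The first bound is Proposition 1. For the second, apply Proposition 2 with $T=\infty$ and $r=(\Lambda_n/n)^{1/3}$, which is admissible by (F1). Then $\Lambda=\Lambda_n$ and $m=2m_n$. Outside a negligible event some $A_i$ exceeds $r$, so the two empirical distributions differ.

**Theorem 2.** Part (i) is Proposition 1. The upper bound in (ii) is Lemma 2 below with $M=d$.

For the lower bound, apply Proposition 2 with exponent $\gamma/2$, $r^2=\beta d/n$ and $T=|a|+3$. Then $m\le Cnr^2=C\beta d$. For $t\in[|b|,|a|]$, every $A_i<t+r^2/4$ is matched to a residual below $t$. Hence
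$$n\Delta_\theta(t)\le-\#\{i:t\le A_i<t+r^2/4\}.$$
Each of these intervals contains a cell of a fixed grid of mesh $r^2/8$. Since $nr^2\ge n^{1/3}$, Chernoff's bound shows that all the cells in $[0,T]$ hold at least $cnr^2$ points, outside a negligible event. Thus $\Gamma_1\ge cr^2$. ∎

## B Proof of Proposition 1

Call $\psi$ a *loss* if it is even, $C^1$ and nondecreasing on $[0,\infty)$, with bounded derivative. Then
$$D_\psi(\theta):=\sum_i\big[\psi(\xi_i-\langle z_i,\theta\rangle)-\psi(\xi_i)\big]=n\int_0^\infty\psi'(t)\Delta_\theta(t)\,dt, \tag{2}$$
and $\mathbb ED_\psi(\theta)\ge0$ by (1). It suffices to find, for each $\theta\neq0$, a loss with $D_\psi(\theta)>0$ whose derivative is supported on $\pm I$. We use two lemmas.

**Lemma 1 (chaining).** *Let $W$ be a continuous process on the ball $\|\theta\|\le\rho$ of $\mathbb R^d$, with $W_0=0$, and let $M\ge d$. Suppose that*
$$\mathbb P\big(|W_\theta-W_{\theta'}|>Ku\|\theta-\theta'\|\big)\le2e^{-u}\qquad\text{for all }u\ge M.$$
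*Then $\mathbb P(\sup|W_\theta|>20K\rho u)\le e^{-u}$ for all $u\ge M$.*

**Lemma 2 (localization).** *Fix a compact interval $I_0\subset(0,\infty)$ of positive length, and let $d\le M\le cn$. With probability at least $1-Ce^{-M}$, the quantity $\max_{I_0}\Delta_\theta$ is at least $-CM/n$ for all $\theta$, and is positive whenever $\|\theta\|>C\sqrt{M/n}$.*

Let $r=(|I|/n)^{1/3}$. Then $m=nr^2=|I|/r$, and $nrf\ge1$ on $I$. For a small constant $\epsilon$, put $M=\lfloor\epsilon m\rfloor$, and assume $d\le cM$. The constants in Steps 1–3 do not depend on $\epsilon$.

Apply Lemma 2 with $I_0=[1,2]$ if $I=[0,\Lambda_n]$, and with $I_0=I$ otherwise. It remains to treat
$$0<\|\theta\|\le\rho_0:=C\sqrt{M/n}.$$

Split $I$ into $M$ cells $I_j$ of length $h\in[r/\epsilon,2r/\epsilon]$. Then
$$n_j:=n\,\mathbb P(A_1\in I_j)\ge1/\epsilon,\qquad \rho_0/h\le C\epsilon^{3/2}. \tag{3}$$
Let $\psi_j$ be a loss whose derivative on $[0,\infty)$ is the symmetric tent of height $n_j^{-1/2}$ over $I_j$. For $\mathcal A\subset\{1,\dots,M\}$ and $\psi=\sum_{j\in\mathcal A}\psi_j$, decompose
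$$D_\psi(\theta)=\sum_{j\in\mathcal A}\langle G_j,\theta\rangle+E_{\mathcal A}(\theta),\qquad G_j=-\sum_i\psi_j'(\xi_i)z_i .$$

**Step 1: the linear terms.** Given the noise, the $G_j$ are independent $\mathcal N(0,v_jI_d)$ vectors, with $v_j=\sum_i\psi_j'(\xi_i)^2$.

By (F2), the number of $A_i$ in the middle half of $I_j$ has mean at least $n_j/3$. It falls below $n_j/6$ with probability at most $e^{-1/(24\epsilon)}$, and otherwise $v_j\ge1/24$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability of several such shortfalls is at most the product of their probabilities. Hence at least $M/2$ cells have $v_j\ge1/24$, except with probability $2^Me^{-M/(48\epsilon)}\le e^{-M}$.

For $M'$ independent standard Gaussian vectors $g_j$, symmetrization and contraction give
$$\mathbb E\inf_{\|v\|=1}\sum_j\langle g_j,v\rangle_+\ge M'/\sqrt{2\pi}-4\sqrt{M'd}.$$
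The infimum is $\sqrt{M'}$-Lipschitz in $(g_j)$. By Gaussian concentration and $d\le cM$, with probability at least $1-2e^{-cM}$,
$$\sum_j\langle G_j,\theta\rangle_+\ge c_1M\|\theta\|\qquad\text{for all }\theta, \tag{4}$$
where $c_1>0$ is absolute.

**Step 2: the remainder.** Fix $\mathcal A$. We have $E_{\mathcal A}(\theta)=\sum_i\phi(\xi_i,\langle z_i,\theta\rangle)$, where
$$\phi(x,s)=\psi(x-s)-\psi(x)+s\psi'(x),\qquad \partial_s\phi(x,s)=\int_0^s\psi''(x-u)\,du .$$
By (F2), the density of $|\xi-u|$ at $t\in I$ is at most $f((t-|u|)_+)\le f(t)e^{CL|u|}$. Also $|\psi_j''|\le2n_j^{-1/2}/h$ and $n_j\ge1$. So for $p\ge2$,
$$\mathbb E|\psi''(\xi-u)|^p\le(2/h)^p\,(M/n)\,e^{CL|u|}.$$
With $\bar s=|s|+|s'|$, Minkowski's inequality gives
$$\mathbb E|\phi(\xi,s)-\phi(\xi,s')|^p\le(M/n)\,\big(2\bar s\,|s-s'|/h\big)^pe^{CL\bar s}.$$

Now take $s=\langle z,\theta\rangle$ and $s'=\langle z,\theta'\rangle$, with $\|\theta\|,\|\theta'\|\le\rho\le\rho_0\le1/L$. By Hölder's inequality, the expectation over $z$ is at most
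$$C(M/n)\,p!\,\big(C\rho\|\theta-\theta'\|/h\big)^p .$$
By Bernstein's inequality, an increment of $E_{\mathcal A}-\mathbb EE_{\mathcal A}$ exceeds $C(\rho/h)\|\theta-\theta'\|(\sqrt{Mu}+u)$ in absolute value with probability at most $2e^{-u}$. So Lemma 1 applies with $K=C\rho/h$.

Use it with $\rho=2^{-l}\rho_0$ and $u=2M+l$, and take a union bound over $l\ge0$ and the $2^M$ sets $\mathcal A$. Since $\mathbb EE_{\mathcal A}=\mathbb ED_\psi\ge0$, with probability at least $1-2e^{-M}$,
$$E_{\mathcal A}(\theta)\ge-C(\rho_0/h)M\|\theta\|\qquad\text{for all }\mathcal A\text{ and }\|\theta\|\le\rho_0. \tag{5}$$

**Step 3: conclusion.** Given $\theta$, choose $\mathcal A=\{j:\langle G_j,\theta\rangle>0\}$. By (3)–(5),
$$D_\psi(\theta)\ge(c_1-C\epsilon^{3/2})M\|\theta\|,$$
which is positive if $\epsilon$ is small. ∎

### B.1 Proof of Lemma 1

Take nets of mesh $2^{-j}\rho$ and size at most $e^{2jd}$, starting from $\{0\}$ at $j=0$. Link each point of level $j\ge1$ to a nearest point of level $j-1$, and apply the hypothesis to that link with $5ju$ in place of $u$.

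The total failure probability is at most $\sum_{j\ge1}2e^{-3ju}\le e^{-u}$. Otherwise $\sup|W_\theta|\le\sum_{j\ge1}5ju\,K\,2^{1-j}\rho=20K\rho u$. ∎

### B.2 Proof of Lemma 2

Take a smooth loss $\psi$ whose derivative on $[0,\infty)$ is a probability density supported in $I_0$. By (2), $\max_{I_0}\Delta_\theta\ge D_\psi(\theta)/n$.

The even function $s\mapsto\mathbb E\psi(\xi-s)$ is nondecreasing in $|s|$, and its second derivative at $0$ is $-\int_0^\infty\psi'f'>0$. Therefore
$$\mathbb ED_\psi(\theta)\ge cn\min(\|\theta\|^2,1).$$

Let $W=D_\psi-\mathbb ED_\psi$. Since $\psi$ is Lipschitz, the increments of $W$ are sub-Gaussian with scale $C\sqrt n\|\theta-\theta'\|$. So Lemma 1 applies with $K=C\sqrt{n/M}$. Use radii $2^j\sqrt{M/n}$ and $u=M+j$. With probability at least $1-2e^{-M}$, we have $|W_\theta|\le C2^j(1+j)M$ on the $j$-th ball, for every $j\ge0$.

For $\|\theta\|\le1$ between balls $j-1$ and $j$, the mean is at least $c4^jM$. This proves both claims for $\|\theta\|\le1$.

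For $\|\theta\|>1$, note that the sets $\{(\xi,z):|\xi-\langle z,\theta\rangle|\ge t\}$ have VC dimension $O(d)$. By the VC inequality and (2), $\sup_\theta|W_\theta|\le C\sqrt{nM}$ with probability at least $1-e^{-M}$. This is smaller than the mean when $M\le cn$. ∎

## C Proof of Proposition 2

We may assume $d\ge m$, so $d\ge n^{1/3}$. The first lemma says that fresh features can make any prescribed correction, at the price of adding independent noise.

**Lemma 3 (steering).** *Let $Z$ be a standard Gaussian matrix with $q\ge2$ columns. Fix $\rho>0$ and a vector $u$. One can couple $Z$ with a standard Gaussian vector $g$ so that, if $\|u\|^2\le\rho^2q/4$, then $u+\rho g$ lies in the column space of $Z$ with probability at least $1-Ce^{-cq}$.*

The corrections will shrink each absolute error by a fraction of the margin
$$\mu(t)=\min\Big\{r,\ r^2\kappa(t)+\sqrt{r/(nf(t))}\Big\}.$$
This function is nondecreasing, takes values in $[r^2,r]$, and equals $r$ on $[\Lambda,\infty)$. By (F2), $\log\mu$ is $CL$-Lipschitz, and
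$$\mu(s)\ge r^2\kappa(s),\qquad \mu(s)^2\ge \frac{r}{nf(s)}\qquad(0\le s\le\Lambda). \tag{6}$$
By (F1) and $n\bar F(\Lambda)\le C\Lambda/r$,
$$\mathbb E\sum_{i:A_i\le T}\mu(A_i)^2\le Cnr^4+2\int_0^T\min\{nr^2f(t),r\}\,dt\le Cr^2m. \tag{7}$$

Put $t_0=\mu(1)\le Cr^2$, $J=\{i:A_i>t_0\}$ and $w=2Lr$. For $\alpha\in[0,1]$, let
$$\sigma_\alpha(t)=t-\alpha\mu(t).$$
This map is increasing because $\mu'\le CLr$. It is nonnegative on $[t_0,\infty)$ because $\mu(t_0)\le\mu(1)$. Order statistics below are taken over $J$.

The next lemma is the central estimate. If we give up a fraction $\delta$ of the margin, then noise of size $\delta^5r$ is cheap to repair.

**Lemma 4 (repair).** *There is a constant $\delta_0\in(0,1/4]$ with the following property. Let $\sqrt r\le\delta\le\delta_0$, $\rho=\delta^5r$ and $\alpha\in[\frac12,1]$. Let $g_i$ be i.i.d. standard Gaussians conditioned on $|g_i|\le L$, independent of the noise. For $i\in J$ set*
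$$U_i=|\sigma_\alpha(A_i)+\rho g_i|,\qquad V_i=\sigma_{\alpha-\delta}(A_i).$$
*Then*
$$\mathbb E\sum_{j:A_{(j)}\le T-1}\big(U_{(j)}-V_{(j)}\big)_+^2\le C\delta\rho^2m .$$

**Step 1: set aside the smallest errors.** By Markov's inequality, $|J^c|\le d/2$ except with probability $Cnr^2/d$. We work on this event.

Restrict $\theta$ to the orthogonal complement of $\{z_i:i\notin J\}$. The residuals outside $J$ then never change. Conditionally on the noise and on those rows, the rows in $J$ provide at least $d/2$ independent standard Gaussian columns.

**Step 2: the rounds.** Define
$$\delta_\ell=2^{-\ell}\delta_0,\qquad\rho_\ell=\delta_\ell^5r,\qquad\alpha_\ell=1-\sum_{l<\ell}\delta_l,$$
$$q_\ell=\lfloor2^{-\ell/2}d/8\rfloor,\qquad T_\ell=T-1-2w\ell .$$
Let $\ell_*=O(L)$ be the first index with $L\rho_{\ell}\le r^2/4$. For $\ell\le\ell_*$,
$$\delta_\ell\ge\tfrac12\big(r/(4L)\big)^{1/5}\ge\sqrt r,\qquad \alpha_\ell\ge\tfrac12,\qquad q_\ell\ge n^{1/4},\qquad T_\ell\ge T-2.$$
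Since $\sum_\ell q_\ell\le d/2$, each round can have its own block of $q_\ell$ columns.

Start from $x^0=(\xi_i)_{i\in J}$. Round $\ell=0,\dots,\ell_*$ has two parts.

1. For each $j$ with $A_{(j)}\le T_\ell$, take the coordinate of $x^\ell$ with the $j$-th smallest absolute value. If that value exceeds $\sigma_{\alpha_\ell}(A_{(j)})$, reduce it to this level, keeping the sign. Call the result $\bar x^\ell$, and let $u_\ell=\bar x^\ell-x^\ell$.
2. Apply Lemma 3 conditionally on the past, with block $\ell$, the vector $u_\ell$ and the level $\rho_\ell$. Set $x^{\ell+1}=\bar x^\ell+\rho_\ell g^\ell$.

Suppose that
$$\|u_\ell\|^2\le\rho_\ell^2q_\ell/4\qquad\text{for all }\ell\le\ell_*. \tag{8}$$
Then, outside a negligible event, $x^{\ell_*+1}$ is the residual vector on $J$ of an actual model $\theta$, and $\|\rho_{\ell_*}g^{\ell_*}\|_\infty\le r^2/4$. Each $A_{(j)}\le T-2$ is therefore matched to its own residual, of absolute value at most
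$$A_{(j)}-\tfrac12\mu(A_{(j)})+\tfrac14r^2\le A_{(j)}-\tfrac14r^2.$$
Indices outside $J$ have $A_i\le r$ and are matched to themselves. This is the conclusion of the proposition.

**Step 3: the probability of (8).** By (7) and Markov's inequality, (8) fails at $\ell=0$ with probability at most $Cm/d$.

For the later rounds, condition on everything before block $\ell$ is used. The coordinates of $x^{\ell+1}$ are then independent. By (1), we can couple them with i.i.d. standard Gaussians $g_j'$ as follows: whenever $A_{(j)}\le T_\ell$, the coordinate that had rank $j$ has absolute value at most $|\sigma_{\alpha_\ell}(A_{(j)})+\rho_\ell g'_j|$.

The $g'_j$ are independent of the noise. Outside a negligible event they agree with their versions conditioned on $[-L,L]$. These bounds are then the variables $U_i$ of Lemma 4, with $\alpha=\alpha_\ell$ and $\delta=\delta_\ell$.

We have $|U_i-A_i|\le w$. So if $A_{(j)}\le T_{\ell+1}$, the $j$ smallest $U_i$ all have $A_i\le T_\ell$. Each of them bounds a different coordinate, whence $|x^{\ell+1}|_{(j)}\le U_{(j)}$. It follows that
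$$\|u_{\ell+1}\|^2\le\sum_{j:A_{(j)}\le T-1}(U_{(j)}-V_{(j)})_+^2.$$

By Lemma 4 and Markov's inequality, up to a negligible term, (8) fails at $\ell+1$ with probability at most
$$\frac{C\delta_\ell\rho_\ell^2m}{\rho_{\ell+1}^2q_{\ell+1}}\le C\,2^{-\ell/2}\,\frac md .$$
Sum over $\ell$. The negligible terms are absorbed because $m/d\ge n^{-2/3}$. ∎

### C.1 Proof of Lemma 3

Write $u=\|u\|\hat u$ with $\hat u$ a unit vector, and let $\zeta$ be an independent standard Gaussian. Choose a unit vector $v$, as a function of $(Z^\top\hat u,\zeta)$, so that
$$\langle Z^\top\hat u,v\rangle=\|u\|/\rho+\zeta$$
whenever this is possible. Otherwise let $v$ be a fixed unit vector. Set $g=\zeta\hat u+(I-\hat u\hat u^\top)Zv$.

The matrix $(I-\hat u\hat u^\top)Z$ is independent of $(Z^\top\hat u,\zeta)$, so $g$ is standard Gaussian. When the displayed equation holds, $Z(\rho v)=u+\rho g$.

If $\|u\|/\rho\le\sqrt q/2$, the equation is solvable once $|\zeta|\le\sqrt q/4$ and $\|Z^\top\hat u\|\ge3\sqrt q/4$. These conditions fail with probability at most $Ce^{-cq}$. ∎

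### C.2 Proof of Lemma 4

Set $U_i=V_i=0$ for $i\notin J$. The triples $(A_i,U_i,V_i)$ are then i.i.d.; write $(A,U,V)$ for one of them. For $0\le s<t$ let
$$S(s,t)=\#\{i:V_i\le s\}-\#\{i:U_i\le t\}.$$
Exactly $S(s,t)_+$ ranks satisfy $V_{(j)}\le s<t<U_{(j)}$. Also $U\le V+L\rho\le A+L\rho$. So the sum in the lemma is at most
$$2\int_0^T\!\!\int_s^{s+L\rho}S(s,t)_+\,dt\,ds. \tag{9}$$

**Step 1: the tail $s>\Lambda$.** This part occurs only if $T>\Lambda$. Bound $S_+$ by $\#\{i:V_i\le s<t<U_i\}$. Any index counted has $A_i>\Lambda-L\rho$. Hence $\mu(A_i)\ge r/2$, and $U_i-V_i\le\rho|g_i|-\delta r/2$. The expected contribution to (9) is at most
$$n\bar F(\Lambda-L\rho)\;\rho^2\,\mathbb E\big(|g|-\tfrac12\delta^{-4}\big)_+^2\le C\delta\rho^2\Lambda/r .$$

**Step 2: crossing probabilities.** Fix $s\le\Lambda$ and $s<t<s+L\rho$. The summands of $S$ equal $+1$ and $-1$ with respective probabilities
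$$p_+=\mathbb P(V\le s,\ U>t),\qquad p_-=\mathbb P(V>s,\ U\le t).$$
If $A<s-w$, then $V\le s$ and $U\le t$. If $A>s+w$, both inequalities fail.

On the remaining range $|A-s|\le w$, the functions $f$ and $\kappa$ are within a factor $2$ of their values at $s$. Moreover, since $\delta\ge\sqrt r$,
$$|\mu(A)-\mu(s)|\le CL^2r\,\mu(s)\le\delta\mu(s)/4.$$
On that range we therefore have
$$(\alpha-\delta)\mu(A)\le b_1:=(\alpha-\tfrac34\delta)\mu(s),\qquad \alpha\mu(A)\ge b_2:=(\alpha-\tfrac14\delta)\mu(s).$$
Define the gap
$$x=(t+b_2)-(s+b_1)=t-s+\delta\mu(s)/2.$$

The event defining $p_+$ forces $|A-s|\le w$, $A>t_0$ and $t+b_2-\rho|g|<A\le s+b_1$. Hence
$$p_+\le2f(s)\,\mathbb E(\rho|g|-x)_+\le Cf(s)\rho\,e^{-x^2/(2\rho^2)}. \tag{10}$$
If $s+b_1<t_0$, then $p_+=0$ and $S_+=0$ almost surely. So assume $s+b_1\ge t_0$, which gives $\mathbb P(V>s)\ge\bar F(s+b_1)$.

The conditioned Gaussian $g$ is symmetric and unimodal. By (1) and symmetry,
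$$\mathbb P(U>t)\le\int_0^\infty f(v+b_2)\,\mathbb P(|v+\rho g|>t)\,dv=\mathbb E\,Q(t-\rho g),$$
where $Q(u)=\int_u^\infty f(|v|+b_2)\,dv$. Here $Q(t)=\bar F(t+b_2)$, and $Q'$ is $C\kappa(s)f(s)$-Lipschitz within distance $L\rho$ of $t$. Taylor's formula gives
$$\mathbb P(U>t)\le\bar F(t+b_2)+C\rho^2\kappa(s)f(s).$$
By (6), $\rho^2\kappa(s)\le\delta^{10}\mu(s)\le2\delta^9x$. For small $\delta_0$ we conclude that
$$p_--p_+=\mathbb P(V>s)-\mathbb P(U>t)\ge f(s)x/4. \tag{11}$$

**Step 3: integration.** Write $N=nf(s)$. For $0<\lambda\le1$,
$$\mathbb ES_+\le\lambda^{-1}\mathbb Ee^{\lambda S}\le\lambda^{-1}\exp\big(2np_+\lambda^2-n(p_--p_+)\lambda/2\big).$$
Take $\lambda=c\min(1,x/\rho)$ and use (10) and (11).

- If $x\le\rho$, we get $\mathbb ES_+\le C(\rho/x)e^{-cNx^2/\rho}$.
- If $x>\rho$, we get $\mathbb ES_+\le Ce^{-cNx}$. We also have $\mathbb ES_+\le np_+\le CNx\,e^{-x^2/(2\rho^2)}$. The geometric mean of these two bounds is at most $C(Nx)^{-2}(\rho/x)^3$.

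In both cases $\mathbb ES_+\le C\rho^3/(N^2x^5)$. Integrating over $x\ge\delta\mu(s)/2$ and using (6),
$$\int_s^{s+L\rho}\mathbb ES(s,t)_+\,dt\le\frac{C\rho^3}{\delta^4\big(N\mu(s)^2\big)^2}\le\frac{C\rho^3}{\delta^4r^2}=\frac{C\delta\rho^2}{r}.$$
Integrate over $0\le s\le\min(T,\Lambda)$ and add the tail from Step 1. ∎

## D Proof of Theorem 3

Again take $\theta^\star=0$. Relabel the samples so that $A_1>\dots>A_n>0$, and put
$$S_j=\sum_{i\le j}\operatorname{sign}(\xi_i)z_i.$$
The steps of this walk are i.i.d., symmetric and independent of $(A_i)$. Their law gives no mass to affine hyperplanes.

Let $K_j(\theta)$ be the sum of the $j$ largest absolute residuals. It is convex, and near $0$ it equals $K_j(0)-\langle S_j,\theta\rangle$. Moreover,
$$n\widehat F^2_\theta(-t)=\max_{0\le j\le n}\{K_j(\theta)-jt\},\qquad K_j(\theta)=\min_t\{jt+n\widehat F_\theta^2(-t)\}. \tag{12}$$
So $\widehat F^2_\theta\le\widehat F^2_0$ everywhere if and only if $K_j(\theta)\le K_j(0)$ for all $j$.

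**Part (i).** We use Theorem 1.1 and Proposition 2.5 of Kabluchko et al. (2017). For such a walk, any $d$ of the $S_j$ are almost surely linearly independent, and
$$\mathbb P\big(0\notin\operatorname{conv}(S_1,\dots,S_n)\big)=\frac{2}{2^nn!}\big(B(n,d-1)+B(n,d-3)+\cdots\big),$$
where $\sum_kB(n,k)t^k=(t+1)(t+3)\cdots(t+2n-1)$. Note that $B(n,k)/(2^nn!)=\mathbb P(B_n=k)$.

If $0$ lies outside the hull, some $v$ has $\langle S_j,v\rangle>0$ for all $j$. A small multiple of $v$ then witnesses $\mathcal D_2$.

If $0$ lies in the hull, linear independence puts it in the interior. Every $\theta\ne0$ then has $\langle S_j,\theta\rangle<0$ for some $j$, and convexity gives $K_j(\theta)>K_j(0)$. This proves the formula.

The parity of $B_n$ is uniform, so
$$1-2\mathbb P(B_n>d)\le\mathbb P(\mathcal D_2)\le2\mathbb P(B_n<d).$$
The mean and variance of $B_n$ are both $\frac12\log n+O(1)$, and Chebyshev's inequality gives the transition.

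**Part (ii).** Let $j_0=\#\{i:A_i>|a|\}$. Then $j_0\ge cn$ except with probability $e^{-cn}$. Take $\theta$ to be a small positive multiple of $v=S_{j_0}/\|S_{j_0}\|$.

For $t\le|a|$, the maximum in (12) is attained at some $j\ge j_0$. Hence $\Gamma_2>0$ if $\langle S_j,v\rangle>0$ for all $j\ge j_0$.

These inner products form a standard Gaussian walk started at $\|S_{j_0}\|$. By the maximal inequality, the probability of failure given $j_0$ is at most
$$\mathbb E\exp\big(-\|S_{j_0}\|^2/(2n)\big)=(1+j_0/n)^{-d/2}\le e^{-cd}.\qquad∎$$
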